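# Many Proxy Controls and Many Covariates: The Sparsity Threshold for Root-$n$ Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proxy control methods adjust for unobserved confounders using two sets of noisy measurements. Any observed covariates must be partialled out of every proxy. When the covariates outnumber the observations, it is natural to assume that each of these regressions has at most $s$ non-zero coefficients. We determine how large $s$ may be in a Gaussian linear model with well-conditioned second moments. Suppose there are $d_D$ covariates, and that a bounded combination of $k$ negative control outcomes offsets the confounding. Our growth conditions allow the numbers of proxies and confounders to be within logarithmic factors of $n$. Under these conditions, root-$n$ estimation of the treatment effect is possible if and only if $s^2k\Lambda\log d_D=O(n)$, where $\Lambda$ is an explicit factor between $1$ and $3\log d_D$. With at least $k^2\log d_D$ negative control treatments, the minimax rate is $n^{-1/2}+s\sqrt k\log d_D/n$. Thus the usual condition $s\log d_D=o(\sqrt n)$ does not suffice. The lower bound holds even with one confounder, and with covariates that affect only the proxies. Strictly below the threshold we obtain uniformly valid confidence intervals.

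## 1 Introduction and Related Literature

A researcher who cannot observe a confounder may still observe two sets of proxies for it. Negative control outcomes $V_i$ are unaffected by the treatment, and negative control treatments $Z_i$ have no direct effect on the outcome. Together they can identify a treatment effect (Griliches (1977), Miao et al. (2018)).

Deaner (2021) studies the linear model in which the numbers of proxies $d_V,d_Z$ and of confounders $d_W$ may grow with the sample size. That paper shows that a nuisance matrix has rank $d_W$, and that some combination of only $d_W$ negative control outcomes offsets the confounding. It also allows for $d_D$ observed covariates. When these are numerous, its Section 3.3 proposes removing them from each variable by the Lasso. Its Theorem 2 requires products of the resulting errors to be $o(n^{-1/2})$ or smaller.

We ask how far this requirement can be weakened by any method. Write $\ell=\log d_D$, and suppose each variable depends on at most $s$ covariates. With the Lasso, the conditions in Deaner (2021) require $s\ell\sqrt{d_Vd_Z}=o(\sqrt n)$ in the worst case (see Section 2.1). One might hope that the condition $s\ell=o(\sqrt n)$ from regression with many controls is enough (Belloni et al. (2014), Zhang and Zhang (2014)).

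The answer lies in between. Let $k$ be the number of negative control outcomes that must be combined, so that $k=d_W$ under the assumptions of Deaner (2021). Define

$$\Lambda=\log\frac{e\,d_Z}{k}+\min\Big\{\ell,\ \frac{\ell+\sqrt{d_Z\ell}}{k}\Big\},\qquad b_n=\frac{s\sqrt{k\ell\Lambda}}{n}.\tag{1}$$

For Gaussian data that satisfy the conditioning and growth restrictions of Section 2, root-$n$ estimation is possible exactly when $b_n=O(n^{-1/2})$. Table 1 lists three cases.

**Table 1: The largest order of $s$ that permits root-$n$ estimation**

| Dimensions | Threshold for $s$ |
|---|---|
| $k$ bounded, or $d_Z\le\ell$ | $\sqrt n/\ell$ |
| $d_Z\asymp k\ge\ell$ | $\sqrt{n/(k\ell)}$ |
| $d_Z\ge k^2\ell$, or $d_Z\ge k\,d_D^{\,c}$ for a fixed $c>0$ | $\sqrt{n/k}\,/\ell$ |

The closest lower bounds are those of Ren et al. (2015) and Cai and Guo (2017). They obtain the rate $n^{-1/2}+s\ell/n$ for an entry of a precision matrix and for a regression coefficient, by hiding about $s$ weak covariates. We borrow the idea of hidden covariates, but we hide many more than $s$. Each one acts on a sparse random set of proxies, calibrated to the detection boundary for sparse vectors (Baraud (2002), Collier et al. (2017)).

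Our estimators use Lasso debiasing (Zhang and Zhang (2014), Javanmard and Montanari (2014)) and the degrees-of-freedom correction of Bellec and Zhang (2021, 2022). As in Newey and Robins (2018), different nuisance parameters are estimated on different sub-samples. In related work, Tan et al. (2022) estimate the noise covariance in multi-task regression, and Wang et al. (2025) allow many weak negative control treatments with a scalar negative control outcome. We know of no earlier minimax analysis of the problem considered here.

To summarize, we make three contributions. We prove a lower bound that grows with $k$. We construct estimators that are root-$n$ consistent whenever this bound permits. We give confidence intervals that remain valid with nearly $n$ proxies.

## 2 Model and Lower Bound

We observe $n$ independent copies of $(U_i,D_i)$. Here $U_i=(X_i,Y_i,V_i',Z_i')'$ has length $d=d_V+d_Z+2$, the treatment $X_i$ and outcome $Y_i$ are scalars, and $D_i$ holds the covariates. The confounders $W_i$ are unobserved. Write

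$$U_i=\Gamma D_i+\tilde U_i,\qquad E[\tilde U_iD_i']=0,\qquad \Sigma=E[\tilde U_i\tilde U_i'].$$

Let $\mathcal I$ index the coordinates $(X,Z)$, let $\mathcal R$ index $(X,V)$, and put $M=\Sigma_{\mathcal I\mathcal R}$. Vectors indexed by a subset of the coordinates are padded with zeros when needed. We use $\|\cdot\|$ for the Euclidean and operator norms, and $e_j$ for coordinate vectors. Fix $\kappa\ge5$ and $\epsilon\in(0,1)$.

**Assumption 1.1 (Proxy model).** $(U_i,D_i,W_i)$ is Gaussian with mean zero, and
$$Y_i=\beta_0X_i+A_0W_i+L_0D_i+\varepsilon_i,\qquad V_i=B_0W_i+R_0D_i+\upsilon_i.$$
The errors $(\varepsilon_i,\upsilon_i)$ are uncorrelated with $(W_i,D_i,X_i,Z_i)$. Both $\mathrm{Cov}(W_i,V_i\mid X_i,D_i)$ and $\mathrm{Cov}(W_i,Z_i\mid X_i,D_i)$ have rank $d_W$.

This is the Gaussian case of the model in Deaner (2021). The matrix $M$ is the product of $\mathrm{Cov}((X_i,Z_i),(X_i,W_i)\mid D_i)$, which has full column rank, and $\mathrm{diag}(1,B_0')$, which has full row rank. So $M$ has rank $d_W+1$ and $e_1\in\mathrm{range}(M')$. The solutions of

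$$M\theta=\Sigma_{\mathcal IY}\tag{2}$$

are the vectors $\theta=(\beta_0,\xi')'$ with $B_0'\xi=A_0'$.

**Assumption 1.2 (Conditioning).** The eigenvalues of the covariance matrix of $(U_i,D_i)$, and the non-zero singular values of $M$, lie in $[1/\kappa,\kappa]$.

**Assumption 1.3 (Sparsity).** i. Each row of $\Gamma$ has at most $s$ non-zero entries. ii. Some solution $\theta_0=(\beta_0,\xi_0')'$ of (2) has $\|\theta_0\|\le\kappa$ and $\|\xi_0\|_0\le k$.

**Assumption 1.4 (Dimensions).** i. $s\ge1$ and $1\le d_W\le k\le\min\{d_V,d_Z\}$. ii. $d\ell^6=o(n)$ and $s\sqrt d\,\ell^4=o(n)$. iii. $d_D\ge n$ and $s^2k\le d_D^{1-\epsilon}$.

Different proxies may depend on different covariates. Corollary 1 of Deaner (2021) supplies a $\xi_0$ with at most $d_W$ non-zero entries, and Assumption 4.1.ii there bounds its norm. This corresponds to $k=d_W$. A larger $k$ allows proxies that are informative only in aggregate.

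All dimensions may vary with $n$, and they always satisfy Assumption 1.4. Let $\mathcal P_n$ be the set of distributions that satisfy Assumptions 1.1–1.3. Note that $1\le\Lambda\le3\ell$.

**Theorem 1.** *Under Assumptions 1.1–1.4 there is a constant $c>0$, depending only on $\epsilon$, such that*
$$\liminf_{n\to\infty}\ \inf_{\hat\beta}\ \sup_{P\in\mathcal P_n}P\big(|\hat\beta-\beta_0|\ge c\,(n^{-1/2}+b_n)\big)\ge\tfrac14,$$
*where the infimum is over all estimators. The bound remains true if $D_i$ is known to be $N(0,I)$ and independent of $(X_i,Y_i,W_i)$.*

### 2.1 Discussion

To see the mechanism, take $d_Z=k\ge\ell$. Let a covariate enter about $\sqrt{k\ell}$ randomly chosen proxies in each set, with coefficient $cn^{-1/2}$. No test can find it among $d_D$ candidates. It adds about $\ell/n$ to the covariance between the normalized sums of the two sets, and the researcher attributes this to the confounder.

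Such a covariate touches only a fraction $\sqrt{\ell/k}$ of the proxies. There is therefore room for about $s\sqrt{k/\ell}$ of them. Together they move the estimate by $s\sqrt{k\ell}/n$. For a given $k$ the bound does not depend on $d_W$, so the rank restriction cannot remove this error.

For comparison, Deaner (2021) measures partialling-out errors in operator norm. Suppose all proxies depend on the same $s$ covariates, with equal coefficients that are a small fraction of a Lasso penalty $C\sqrt{\ell/n}$. For large $C$ the Lasso sets them to zero. The two errors can then have orders $\min\{1,\sqrt{sd_V\ell/n}\}$ and $\min\{1,\sqrt{sd_Z\ell/n}\}$. Requiring consistency and a product of order $o(n^{-1/2})$ gives the condition quoted in the introduction.

As an example, let $d_W=k=n^{0.4}$, $d_V=d_Z=n^{0.9}$ and $d_D=n^2$. That condition fails even for $s=1$, whereas the true threshold is $s\asymp n^{0.3}/\log n$. At $s=n^{0.4}$ every regression satisfies $s\ell=o(\sqrt n)$, yet no estimator converges uniformly faster than $n^{-0.4}\log n$.

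## 3 Estimation

For $\theta\in\mathbb R^{\mathcal R}$ define $w(\theta)$ by $w(\theta)'U_i=Y_i-(X_i,V_i')\theta$. By (2), for every $\nu\in\mathbb R^{\mathcal I}$,

$$\theta_1+w(\theta)'\Sigma\nu-\beta_0=(e_1-M'\nu)'(\theta-\theta_0).\tag{3}$$

This is a form of the doubly-robust moment condition in Deaner (2021). We choose $\theta$ and $\nu$ to make the right side small, and then estimate $w(\theta)'\Sigma\nu$. All folds below are disjoint sub-samples. Any undefined quantity is set to zero.

### 3.1 Partialling Out After Aggregation

On a fold of size $N$, let $\mathbf U$ and $\mathbf D$ be the data matrices and put $\lambda=24\kappa\sqrt{\ell/N}$. For $y\in\mathbb R^N$, let $r(y)$ be the residual from minimizing $\|y-\mathbf D\gamma\|^2/(2N)+\lambda\|\gamma\|_1$. Call column $j$ *active* if $|\mathbf D_j'r(y)|=N\lambda$. Let $N'(y)$ be $N$ minus the rank of the active columns.

Applying this Lasso to each column of $\mathbf U$ gives coefficients $\hat\Gamma$ and residuals $\hat{\mathbf E}=\mathbf U-\mathbf D\hat\Gamma'$. For a unit vector $a$ we estimate $\Sigma a$ by

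$$\hat m(a)=\hat{\mathbf E}'\,r(\mathbf Ua)\big/N'(\mathbf Ua),$$

and for other vectors we set $\hat m(a)=\|a\|\hat m(a/\|a\|)$. The aggregate $\mathbf Ua$ receives its own Lasso. Its regression need not be sparse, but its residual is nearly orthogonal to every covariate by construction.

### 3.2 A Sequential Estimator

We first compute a pilot estimate of $\theta_0$. A *net* means a $1/2$-net of minimal size for the unit sphere of a linear space.

**Algorithm 1 (Pilot estimate).** Use one fold of size $\lfloor n/8\rfloor$ for step 1 and another for step 3.

1. Choose $\hat M$ to minimize $\max_a\|\hat m(a)_{\mathcal R}-\hat M'a\|$, with $a$ in a net for $\mathbb R^{\mathcal I}$.
2. Let $\hat{\mathcal L}$ be the span of the left singular vectors of $\hat M$ with singular values above $1/(2\kappa)$.
3. Choose $\hat\theta$ to minimize $\max_a|w(\theta)'\hat m(a)|$, with $a$ in a net for $\hat{\mathcal L}$. The minimum is over $\theta=(\beta,\xi')'$ with $\|\theta\|\le\kappa$ and $\|\xi\|_0\le k$.

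Algorithm 1 takes exponential time. We also consider a *convex pilot*, which sets $\hat M=\hat{\mathbf E}_{\mathcal I}'\hat{\mathbf E}_{\mathcal R}/N$ in step 1. In step 3 it minimizes $\sum_a(w(\theta)'\hat m(a))^2$ over an orthonormal basis of $\hat{\mathcal L}$, subject to $\|\theta\|\le\kappa$ and $\|\theta\|_1\le2\kappa\sqrt k$.

Next we solve $M'\nu=e_1$ by gradient descent, with fresh data at each step. The step index counts down, so the last steps receive the most data.

**Algorithm 2 (Sequential estimate).** Given a pilot $\hat\theta$, put $\hat w=w(\hat\theta)$, $T=\lceil2\kappa^4\log n\rceil$ and $\nu_T=0$.

1. For $t=T,\dots,1$, use one fold of size $\lfloor n/(16t^2)\rfloor$ for each of
$$\hat\phi_t=e_1-\hat m(\nu_t)_{\mathcal R},\qquad\nu_{t-1}=\nu_t+\kappa^{-2}\hat m(\hat\phi_t)_{\mathcal I}.$$
2. Put $\hat\nu=\nu_0$. On a fold of size $\lfloor n/2\rfloor$ compute $\hat\beta=\hat\theta_1+\hat w'\hat m(\hat\nu)$.

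The folds in step 1 contain fewer than $n/4$ observations in total. Neither algorithm uses $s$ or $d_W$. With $r$ and $N'$ taken from the computation of $\hat m(\hat\nu)$, the standard error is

$$\widehat{se}=\|\hat\nu\|\,\|r\|\,|\hat w'\hat m(\hat w)|^{1/2}/N'.\tag{4}$$

### 3.3 Screening the Covariates

When $\Lambda$ is of smaller order than $\ell$, we can gain a further factor $\sqrt{\ell/\Lambda}$. A covariate may have an undetectable effect on each proxy but a detectable effect on the proxies jointly. Algorithm 3, in Appendix A, tests for such covariates and removes them by least squares. It replaces step 2 of Algorithm 2 and returns an estimate $\hat\beta_S$.

## 4 Inference and Consistency

All stochastic orders and limits in this section are uniform over $\mathcal P_n$.

**Theorem 2.** *Suppose Assumptions 1.1–1.4 hold, and compute $\hat\beta$ by Algorithms 1 and 2.*

*i. $\hat\beta-\beta_0=O_P(n^{-1/2}+s\sqrt k\,\ell/n)$.*

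*ii. If $s\sqrt k\,\ell=o(\sqrt n)$, then $(\hat\beta-\beta_0)/\widehat{se}\rightsquigarrow N(0,1)$ and $\widehat{se}=O_P(n^{-1/2})$.*

*iii. Parts i and ii hold with the convex pilot if also $s\ell\sqrt{d_Vd_Z}=o(n)$ and $d_Wd_V\ell=o(n)$. With the trivial pilot $\hat\theta=0$, part i holds with $d_V$ in place of $k$.*

If $d_Z\ge k^2\ell$ then $\Lambda\ge\ell$, and Theorem 2 matches Theorem 1. The next result reaches the root-$n$ threshold in the remaining case.

**Theorem 3.** *Suppose Assumptions 1.1–1.4 hold, $d_Z\le k^2\ell$, and $nb_n^2\le C_1$ for a constant $C_1$. Use the pilot from Algorithm 1. There are tuning constants in Algorithm 3, depending only on $\kappa$ and $C_1$, for which $\hat\beta_S-\beta_0$ and $\widehat{se}$ are $O_P(n^{-1/2})$. If $nb_n^2\to0$, then $(\hat\beta_S-\beta_0)/\widehat{se}\rightsquigarrow N(0,1)$.*

The three theorems together give the following.

**Corollary 1.** *Under Assumptions 1.1–1.4, a uniformly root-$n$ consistent estimator exists if and only if $s^2k\ell\Lambda=O(n)$. If $s^2k\ell\Lambda=o(n)$, there are confidence intervals of length $O_P(n^{-1/2})$ with uniformly correct asymptotic coverage. If $\Lambda\asymp\ell$, as in the last row of Table 1, the minimax rate is $n^{-1/2}+s\sqrt k\,\ell/n$.*

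## 5 Conclusion

With many proxies, it is not enough that each partialling-out regression is sparse by the usual standard. The permissible sparsity falls roughly with the square root of the number of proxies that must be combined. Under the assumptions of Deaner (2021) this is the number of confounders. In the Gaussian model, additional proxies then change the threshold by at most a factor of order $\sqrt\ell$.

Three questions remain. Above the threshold, when $\Lambda=o(\ell)$, our upper and lower bounds differ by a factor $\sqrt{\ell/\Lambda}$. Our upper bounds use Gaussianity and a known $\kappa$. Finally, we obtain polynomial-time estimators only in the cases covered by Theorem 2.iii.

## A Algorithm 3

**Algorithm 3 (Screened estimate).** Take $\hat\theta$, $\hat w$ and $\hat\nu$ as before. Let $a=\hat\nu/\|\hat\nu\|$, and let $\mathcal H$ be the support of $\hat w$, so that $|\mathcal H|\le k+2$. For tuning constants $C_2,C_3$, put $\tau^2=C_3\log(ed_Z/k)$. Split the final fold into five folds of size $N=\lfloor n/10\rfloor$.

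1. On fold 1 compute $\hat\Gamma$. Keep the $s$ entries of largest magnitude in each row, and call the result $\check\Gamma$.
2. On each fold $f=2,3,4$ and for each $j\le d_D$, let $\omega_j$ be the shortest vector with $\|\mathbf D'\omega_j/N-e_j\|_\infty\le\lambda$. Using that fold's $\hat\Gamma$ and $\hat{\mathbf E}$, put
$$y_j^{(f)}=\sqrt N(\hat\Gamma-\check\Gamma)e_j+\hat{\mathbf E}'\omega_j/\sqrt N.$$
3. Put $I_j=\{l\in\mathcal H:|y^{(2)}_{jl}|>2\tau\}$. Include $j$ in $\hat S$ if, for $I=\mathcal I$ or for $I=I_j$,
$$\sum_{l\in I}y^{(3)}_{jl}y^{(4)}_{jl}>2C_2\big(\ell+\sqrt{|I|\ell}\big).$$
4. On fold 5 put $\check{\mathbf U}=\mathbf U-\mathbf D\check\Gamma'$. Let $r$ be the Lasso residual of $\check{\mathbf U}a$ with the covariates in $\hat S$ unpenalized. Let $N'$ be $N$ minus the rank of the columns that are active or in $\hat S$.
5. Return $\hat\beta_S=\hat\theta_1+\|\hat\nu\|\hat w'\check{\mathbf U}'r/N'$. Compute $\widehat{se}$ on fold 5 from (4), with this $r$ and $N'$.

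## B Proofs

Throughout, $n$ is large, and $c,C$ denote positive constants that depend only on $\kappa$ and $\epsilon$ (and on $C_1$ in Theorem 3). Upper bounds are proved along an arbitrary sequence in $\mathcal P_n$, which gives uniformity. We write $\mathbf E$ for the matrix of the $\tilde U_i'$ in a fold. We use four standard facts.

**(F1)** (Vershynin (2012).) If $z$ is Gaussian with covariance at most $\sigma^2I$ and $f$ is 1-Lipschitz, then $P(f(z)>Ef(z)+\sigma x)\le e^{-x^2/2}$. An $N\times m$ matrix with i.i.d. centered Gaussian rows of covariance at most $\kappa I$ has norm at most $\sqrt\kappa(\sqrt N+\sqrt m+x)$, except with probability $2e^{-x^2/2}$. For $m\le N$, its sample covariance has error $O_P(\sqrt{m/N})$ in operator norm. A net in dimension $m$ has at most $5^m$ points, and the norm of a linear map is at most twice its maximum on a net.

**(F2)** (Bickel et al. (2009), Raskutti et al. (2010).) Suppose $s\ell=o(N)$. With probability at least $1-Ce^{-cN}$, the design has the following property. Whenever $y=\mathbf D\gamma+z$ with $\|\gamma\|_0\le s$ and $\|\mathbf D'z\|_\infty\le N\lambda/2$, the Lasso satisfies $\|\hat\gamma-\gamma\|_1\le Cs\lambda$ and $\|\hat\gamma-\gamma\|\le C\sqrt s\lambda$.

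**(F3)** (Tibshirani and Taylor (2012).) The Lasso residual with a set $S$ unpenalized is the projection of $y$ onto $\{r:\mathbf D_S'r=0,\ \|\mathbf D'r\|_\infty\le N\lambda\}$. Projection onto a polyhedron is 1-Lipschitz. Its Jacobian is almost everywhere the orthogonal projection onto the null space of the binding constraints.

**(F4)** If each row of $G$ has at most $s$ non-zero entries and each column has squared norm at most $R$, then $\|G\|^2\le sR$. To see this, bound each entry of $G'x$ by Cauchy–Schwarz on the support of the corresponding column, and sum.

### The lower bound

The first lemma compares one hidden covariate with Gaussian noise of the same average covariance.

**Lemma 1.** *Let $g$ be a random vector with $n\|g\|^4\le1/64$. Put $\Psi=E[gg']$ and $\Omega=(I-\Psi^2)^{-1}$, and suppose $\omega=g'\Psi\Omega g$ is non-random. Let $\zeta=g'\Omega\tilde g$, where $\tilde g$ is an independent copy of $g$.*

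*Consider two laws for $(U_i,D_i)_{i\le n}$, with the $D_i$ i.i.d. $N(0,I_p)$ under both. Under $P$, the $U_i$ are i.i.d. $N(0,I)$ and independent of the $D_i$. Under $Q$, we draw $g$ and a uniform index $j$ once, and then draw $U_i\sim N(gD_{ij},I-\Psi)$ independently. Then*
$$\chi^2(Q,P)\le Cn^2E\zeta^4+(2/p)\,Ee^{2n|\zeta|}.$$

*Proof.* We have $n\zeta^2\le1/49$ and $\omega=\mathrm{tr}(\Psi^2\Omega)$. Since $\Omega=I+\Psi^2\Omega$,
$$\det\Omega\le e^\omega,\qquad\omega\le E\zeta^2=\mathrm{tr}(\Psi^2\Omega^2)\le\omega+\omega^2.$$
Let $p_x$ be the density of $N(x,I-\Psi)$ and $\varphi$ that of $N(0,I)$. Completing the square gives
$$\int p_xp_y/\varphi=(\det\Omega)^{1/2}\exp\big(x'\Omega y-\tfrac12x'\Psi\Omega x-\tfrac12y'\Psi\Omega y\big).$$
Put $x=gD_{ij}$ and $y=\tilde gD_{i\tilde j}$, where $\tilde j$ is an independent copy of $j$. Integrating over $D_i$ gives $(\det\Omega)^{1/2}$ times
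$$\big((1+\omega)^2-\zeta^2\big)^{-1/2}\ \text{ if }j\ne\tilde j,\qquad(1+2\omega-2\zeta)^{-1/2}\ \text{ if }j=\tilde j.$$
The expected $n$th power of this product equals $1+\chi^2(Q,P)$.

The event $j=\tilde j$ has probability $1/p$, and on it the power is at most $2e^{2n|\zeta|}$. Otherwise, use $-\log(1-x)\le x+x^2$ for $|x|\le1/2$ to bound the power by $e^\Xi$, where
$$\Xi=\tfrac n2\big(\zeta^2-\omega+(\zeta^2-2\omega)^2\big).$$
We have $|\Xi|\le1$. Since $E\zeta^2-\omega\le\omega^2\le E\zeta^4$, we also have $E\Xi\le CnE\zeta^4$ and $E\Xi^2\le Cn^2E\zeta^4$. The inequality $e^\Xi\le1+\Xi+\Xi^2$ completes the proof. ∎

*Proof of Theorem 1.*

**Step 1: A family of proxy models.** Let $u\in\mathbb R^{d_V}$ and $v\in\mathbb R^{d_Z}$ be unit vectors with $\|u\|_0\le k$. Let $\Sigma_\circ$ be the symmetric matrix with identity diagonal blocks, whose $VX$, $VZ$ and $ZY$ blocks are $u/4$, $uv'/4$ and $v/4$. Its $XY$, $XZ$ and $VY$ blocks are zero. Its eigenvalues lie in $[1/2,3/2]$.

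Let $\Phi$ be symmetric, with $\|\Phi\|=o(1)$, zero rows for $X$ and $Y$, and $\Phi_{VZ}=xuv'$ for a scalar $x$. Put $\beta=\beta(x)=-1/(4+16x)$ and
$$\tilde X=\tfrac12W_1+\eta_X,\quad\tilde Z=\tfrac12(1+4x)vW_1+\eta_Z,\quad\tilde V=\tfrac12uW_1+\upsilon,\quad\tilde Y=\beta\tilde X-2\beta W_1+\varepsilon.$$
Here $W_1\sim N(0,1)$, $(\eta_X,\eta_Z)$ and $(\varepsilon,\upsilon)$ are independent and Gaussian, with
$$\mathrm{Var}\,\eta_X=\tfrac34,\quad\mathrm{Cov}(\eta_Z,\eta_X)=-\tfrac14(1+4x)v,\quad\mathrm{Var}\,\eta_Z=I-\tfrac14(1+4x)^2vv'+\Phi_{ZZ},$$
$$\mathrm{Var}\,\varepsilon=1-3\beta^2,\quad\mathrm{Cov}(\upsilon,\varepsilon)=\tfrac34\beta u,\quad\mathrm{Var}\,\upsilon=I-\tfrac14uu'+\Phi_{VV}.$$
Both error covariance matrices are positive definite. Direct calculation gives $\mathrm{Var}\,\tilde U=\Sigma_\circ+\Phi$.

If $d_W>1$, add $B_*W_*/2$ to $\tilde V$ and $G_*W_*/2$ to $\tilde Z$. Here $W_*\sim N(0,I_{d_W-1})$ is independent, and $(u,B_*)$ and $(v,G_*)$ have orthonormal columns. Finally let $U=\Gamma D+\tilde U$ with an independent $D\sim N(0,I)$. Call the law of the sample $P(\Phi,\Gamma)$.

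Suppose $\Gamma$ has $s$-sparse rows, zero rows for $X$ and $Y$, and norm $o(1)$. Then this model belongs to $\mathcal P_n$, with $\theta_0=(\beta,-4\beta u')'$. Indeed, the joint covariance has eigenvalues in $[1/2-o(1),2+o(1)]$. The non-zero singular values of $M$ are those of $\left(\begin{smallmatrix}1&1/4\\0&1/4+x\end{smallmatrix}\right)$, together with $d_W-1$ copies of $1/4$, and all lie in $[1/5,5]$.

Adding the same independent noise to two laws cannot increase their total variation distance. We therefore omit $W_*$ below. We use Le Cam's bound: if two mixtures of models have total variation distance at most $1/2$ and fixed effects $2\delta$ apart, every estimator errs by at least $\delta$ with probability at least $1/4$ under some model in them.

**Step 2: The parametric term.** Take $\Gamma=0$ and $\Phi_{VV}=\Phi_{ZZ}=0$, and compare $x=0$ with $x=c/\sqrt n$. The Kullback–Leibler divergence is $O(c^2)$, and $\beta'(0)=1$. For small $c$ this gives the bound of order $n^{-1/2}$.

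If $s<12\log n$, then $b_n\le C\sqrt d\,\ell^2/n=o(n^{-1/2})$ and we are done. Assume from now on that $s\ge12\log n$.

**Step 3: The hidden covariates.** Put $c_0=\epsilon/128$ and
$$q=\min\{d_Z,\lfloor kd_D^{\epsilon/2}\rfloor\},\quad J=\max\big\{1,\min(k,\lfloor\sqrt{q/\ell}\rfloor)\big\},\quad K=\lfloor sJ/2\rfloor.$$
Let $m_V=\lfloor k/J\rfloor$ and $m_Z=\lfloor q/J\rfloor$. For $H=V,Z$ put
$$\tau_H^2=c_0\log\big(1+J(e^{\ell/m_H}-1)\big).$$
Since $\max\{e^y,1+Jy\}\le1+J(e^y-1)\le e^{Jy}$ for $y\ge0$,

$$c_0\max\{\ell,\ m_H\log(1+J\ell/m_H)\}\le m_H\tau_H^2\le c_0J\ell.\tag{5}$$

Split the first $Jm_H$ coordinates of $H$ into $m_H$ groups of size $J$. Choose one coordinate from each group, uniformly and independently. Let $g_H$ equal $\tau_H/\sqrt n$ on the chosen coordinates and zero elsewhere. Put $g=g_V+g_Z\in\mathbb R^d$ and $\Psi=E[gg']$.

Take $u$ and $v$ to be the directions of $Eg_V$ and $Eg_Z$. Then $\Psi_{VZ}=x_0uv'$, where
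$$x_0=\tau_V\tau_Z\sqrt{m_Vm_Z}/(nJ).$$
The covariance of $g_H$ is $\tau_H^2/(nJ)$ times the projection onto within-group contrasts. By (5), $\|g\|^2\le J\ell/n$ and $\|\Psi\|\le\ell/n$. Since $J\le\sqrt q$, Assumption 1.4 gives

$$n\|g\|^4\to0,\qquad s\|g\|^2\to0,\qquad K\ell^2/n\to0,\qquad K\le d_D^{1/2-\epsilon/4}.\tag{6}$$

We claim that $Kx_0\ge cb_n$. First, (5) gives $m_Z\tau_Z^2\ge cJ\ell$, because either $J=1$ or $m_Z\ge J\ell/2$. Second, (5) gives
$$Jm_V\tau_V^2\ge c\big(J\ell+k\log(1+J^2\ell/k)\big)\ge ck\Lambda.$$
If $J=k$, the last inequality follows from $\Lambda\le3\ell$. If $J<k$, then $J\ge\frac12\sqrt{q/\ell}$, so the bracket is at least $c(\ell+\sqrt{q\ell}+k\log(eq/k))$. This suffices when $q=d_Z$. When $q<d_Z$ it suffices because $\log(eq/k)\ge\epsilon\ell/2$. Multiplying the two bounds and using $K\ge sJ/4$ proves the claim.

**Step 4: One covariate is hard to detect.** We apply Lemma 1 to
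$$\Sigma_\circ^{-1/2}g=\Sigma_\circ^{-1/2}Eg+(g_V-Eg_V)+(g_Z-Eg_Z).$$
The equality holds because $\Sigma_\circ$ fixes within-group contrasts. The three terms are orthogonal eigenvectors of $\Sigma_\circ^{-1/2}\Psi\Sigma_\circ^{-1/2}$, with non-random lengths and eigenvalues. Hence $\omega$ is non-random.

Let $O_H\sim\mathrm{Bin}(m_H,1/J)$ count the groups in which two independent copies of $g_H$ agree. Put $R=\tau_V^2O_V+\tau_Z^2O_Z$, so that $ER=n\|Eg\|^2$. For some constants $h_0,h_V,h_Z\in[1,2]$,
$$n\zeta=h_0\,n\|\Sigma_\circ^{-1/2}Eg\|^2+\sum_Hh_H\tau_H^2(O_H-EO_H).$$
Thus $n|\zeta|\le2R+6ER$. The choice of $\tau_H$ gives $E\exp(\tau_H^2O_H/c_0)=e^\ell$. By Jensen's inequality,
$$Ee^{2n|\zeta|}\le(Ee^{4R})^4\le e^{32c_0\ell}=d_D^{\epsilon/4}.$$
In particular $P(n|\zeta|>\ell+y)\le e^{-2y}$, so $E\zeta^4\le C\ell^4/n^4$. For $p\ge d_D/2$, the total variation distance between the two laws in Lemma 1 is therefore at most

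$$C\big(\ell^2/n+d_D^{\epsilon/8-1/2}\big).\tag{7}$$

**Step 5: Replacing the covariates one at a time.** Draw independent copies $g_1,\dots,g_K$ of $g$, and draw $j_1,\dots,j_K$ from $\{1,\dots,d_D\}$ without replacement. For $0\le h\le K$, let $Q_h$ be the law of the sample when
$$U_i=N_{i0}+\sum_{l\le h}g_lD_{ij_l}+\sum_{h<l\le K}N_{il},$$
with independent $N_{i0}\sim N(0,\Sigma_\circ-\Psi)$ and $N_{il}\sim N(0,\Psi)$.

Condition on $(g_l,j_l)_{l<h}$. Then $Q_{h-1}$ and $Q_h$ arise from the two laws of Step 4, with $p=d_D-h+1$, by the same randomized transformation. It multiplies $U_i$ by $\Sigma_\circ^{1/2}$, generates the $h-1$ covariates already used, and adds the remaining terms. By (6), (7) and the triangle inequality, the distance between $Q_0$ and $Q_K$ tends to zero.

Now $Q_0=P((K-1)\Psi,0)$, while $Q_K$ is a mixture of the laws $P(-\Psi,\Gamma)$ with $\Gamma=\sum_lg_le_{j_l}'$. The number of non-zero entries in a row of $\Gamma$ is zero or $\mathrm{Bin}(K,1/J)$, with mean at most $s/2$. By Chernoff's bound, all rows are $s$-sparse except with probability $de^{-s/6}=o(1)$.

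Conditioning on this event changes $Q_K$ by $o(1)$. On it, $\|\Gamma\|^2\le s\|g\|^2=o(1)$ by (F4), so all the models belong to $\mathcal P_n$. The effects $\beta((K-1)x_0)$ and $\beta(-x_0)$ differ by at least $Kx_0/2\ge cb_n$. Le Cam's bound finishes the proof. ∎

### The upper bounds

The second-moment bound in the next lemma is closely related to the formula of Bellec and Zhang (2021). We obtain it, together with a tail bound, from the classical Gaussian change of variables.

**Lemma 2.** *Fix unit vectors $a,b\in\mathbb R^d$, a vector $\mu\in\mathbb R^N$, and a non-empty polyhedron. Let $r$ be the projection of $\mu+\mathbf Ea$ onto the polyhedron, and let $N'$ be the rank of the Jacobian there. Put $S=b'\mathbf E'r-N'b'\Sigma a$ and $\mathcal A=\{\|r\|^2\le4\kappa N\}$.*

*i. $E[S^21_{\mathcal A}]\le CN$, and $P(|S|>Cx\sqrt N,\ \mathcal A)\le4e^{-x^2}$ for $0<x\le\sqrt N/2$.*

*ii. Suppose $N\to\infty$, $b'\Sigma a\to0$ and $P(\mathcal A,\ N'\ge N/2)\to1$. Then $P(\|r\|\ge c\sqrt N)\to1$ and $S/(\|r\|\sqrt{b'\Sigma b})\rightsquigarrow N(0,1)$.*

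*Proof.* Put $\sigma^2=a'\Sigma a$ and $\sigma_\perp^2=b'\Sigma b-(b'\Sigma a)^2/\sigma^2$. Write $\mathbf Ea=\sigma z$ and $\mathbf Eb=(b'\Sigma a/\sigma)z+\sigma_\perp z_\perp$, with $z,z_\perp$ independent $N(0,I_N)$ vectors. The map $f(z)=r/\sigma$ is 1-Lipschitz, and

$$S=(b'\Sigma a)\,(z'f(z)-N')+\sigma_\perp z_\perp'r.\tag{8}$$

For $|t|\le1/2$, the map $z\mapsto z-tf(z)$ is a bi-Lipschitz bijection. By (F3) its Jacobian determinant is $(1-t)^{N'}$. Changing variables in the Gaussian integral gives
$$E\exp\big(tz'f-t^2\|f\|^2/2+N'\log(1-t)\big)=1.$$
We have $\log(1-t)\ge-t-t^2$, and $\|f\|^2\le4\kappa^2N$ on $\mathcal A$. Hence
$$E\big[e^{t(z'f-N')}1_{\mathcal A}\big]\le e^{3\kappa^2Nt^2}.$$
Taking $t=\pm N^{-1/2}$ and $t=\pm x/\sqrt N$ gives both bounds in part i for the first term of (8). Given $z$, the second term is $N(0,\sigma_\perp^2\|r\|^2)$. This proves part i.

In part ii, $z'f=N'+O_P(\sqrt N)$ and $\|z\|\le2\sqrt N$ with probability tending to one. Cauchy–Schwarz gives the lower bound on $\|r\|$. The first term of (8) is $o_P(\sqrt N)$, and $\sigma_\perp^2/b'\Sigma b\to1$. The limit follows. ∎

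**Lemma 3.** *Consider a fold of size $N\ge cn/\ell^2$. There is an event $\mathcal G$ of probability at least $1-C/n$ on which, for all $a$,*
$$\hat m(a)=\Sigma a+\|a\|\big(\psi(a)+h(a)\big),\qquad\|h(a)\|_\infty\le Cs\ell/N.$$
*Set $\psi=h=0$ off $\mathcal G$. For fixed $a$, a fixed unit vector $b$, and $0<x\le\sqrt N/2$,*
$$E(b'\psi(a))^2\le C/N,\qquad P\big(|b'\psi(a)|>Cx/\sqrt N\big)\le4e^{-x^2}.$$

*Proof.* Put $\bar s=\lfloor N/(16\ell)\rfloor$. Let $\mathcal G$ be the event that:

- $\mathbf U$, and every sub-matrix of $\bar s$ columns of $\mathbf D$, has norm at most $2\sqrt{\kappa N}$;
- every entry of $\mathbf D'\mathbf E$ has magnitude at most $N\lambda/2$;
- the property in (F2) holds.

By (F1), (F2) and union bounds, $P(\mathcal G^c)\le Ce^{-cN}+2d\,d_D^{-17}\le C/n$.

On $\mathcal G$, any residual with $\|r\|^2\le4\kappa N$ has fewer than $\bar s$ active columns. Otherwise $\bar s$ of them would give
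$$18\kappa^2N^2\le\bar sN^2\lambda^2\le4\kappa N\|r\|^2\le16\kappa^2N^2.$$
For a unit vector $a$ we have $\|r(\mathbf Ua)\|\le\|\mathbf U\|$. So $N'\ge N/2$ on $\mathcal G$, and
$$\hat m(a)-\Sigma a=\frac{\mathbf E'r-N'\Sigma a}{N'}-\frac{(\hat\Gamma-\Gamma)\mathbf D'r}{N'}=:\psi(a)+h(a).$$
Each entry of $h(a)$ has magnitude at most $Cs\lambda\cdot N\lambda/N'$. Lemma 2, conditionally on $\mathbf D$, bounds $\psi(a)$. ∎

**Lemma 4.** *The pilot from Algorithm 1 satisfies $\|M(\hat\theta-\theta_0)\|=o_P(\sqrt{k/(d_V\ell)})$. Under the conditions of Theorem 2.iii, the convex pilot satisfies $\|M(\hat\theta-\theta_0)\|=o_P(\sqrt{k/d_V})$. In both cases $1\le\|\hat w\|\le C$ and $\|\hat w\|_1\le C\sqrt k$.*

*Proof.* The bounds on $\hat w$ follow from the constraints. The statements below hold with probability tending to one.

Apply Lemma 3 over nets for $\mathbb R^{\mathcal I}$ and $\mathbb R^{\mathcal R}$, with $x^2=C(d+\ell)$. The objective in step 1, evaluated at $M$, is then at most $C(\sqrt{(d+\ell)/n}+s\ell\sqrt d/n)=o(1)$. Hence $\|\hat M-M\|=o(1)$.

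For the convex pilot, each entry of
$$\hat{\mathbf E}'\hat{\mathbf E}-\mathbf E'\mathbf E=-(\hat\Gamma-\Gamma)\mathbf D'\hat{\mathbf E}-\mathbf E'\mathbf D(\hat\Gamma-\Gamma)'$$
has magnitude at most $Cs\ell$ on $\mathcal G$. So $\|\hat M-M\|=O_P(\sqrt{d/n}+s\ell\sqrt{d_Vd_Z}/n)=o_P(1)$.

In both cases Weyl's inequality gives $\dim\hat{\mathcal L}=d_W+1$. The projection $\hat\Pi$ onto $\hat{\mathcal L}$ satisfies $\|(I-\hat\Pi)M\|\le2\|\hat M-M\|$. By Assumption 1.2, $\|y\|\le2\|\hat\Pi y\|$ for all $y\in\mathrm{range}(M)$.

Condition on the first fold. Let $\|y\|_{(k)}$ be the Euclidean norm of the $k$ entries of $y$ of largest magnitude. Separating these entries from the rest shows that
$$|w'y|\le(\|w\|+\|w\|_1/\sqrt k)\,\|y\|_{(k)}.$$
Step 3 uses at most $5^{k+1}$ vectors $a$. Nets for all sets of $k$ coordinates contain at most $(5d)^k$ vectors $b$ in total. Lemma 3 with $x^2=Ck\ell$ therefore gives $\max_a\|\psi(a)\|_{(k)}\le C\sqrt{k\ell/n}$. For all these $a$ and all feasible $\theta$,
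$$|w(\theta)'\hat m(a)-a'M(\theta_0-\theta)|\le C\pi_n,\qquad\pi_n=\sqrt k\,\big(\sqrt{\ell/n}+s\ell/n\big).$$
Since $\theta_0$ is feasible, $\|\hat\Pi M(\hat\theta-\theta_0)\|$ is at most $C\pi_n$ for Algorithm 1 and $C\sqrt{d_W}\pi_n$ for the convex pilot. The stated growth conditions give the result. ∎

**Lemma 5.** *Put $\delta_H=n^{-1/2}+s\ell\sqrt{d_H}/n$ for $H=V,Z$. For any non-random sequence of unit vectors $v\in\mathrm{range}(M')$,*
$$v'(e_1-M'\hat\nu)=O_P(\delta_V).$$
*Also $\|\hat\nu\|=O_P(1)$ and $P(\|\hat\nu\|\ge1/(2\kappa))\to1$.*

*Proof.* On any fold where $\mathcal G$ fails, replace $\hat m(a)$ by $\Sigma a$. This changes the output with probability at most $CT/n$.

Put $\phi_t=e_1-M'\nu_t\in\mathrm{range}(M')$. Let $u_t=\hat m(\nu_t)_{\mathcal R}-M'\nu_t$ and $u_t^*=\hat m(\hat\phi_t)_{\mathcal I}-M\hat\phi_t$. With $F=I-\kappa^{-2}M'M$,

$$\hat\phi_t=\phi_t-u_t,\qquad\phi_{t-1}=F\phi_t+\kappa^{-2}(M'Mu_t-M'u_t^*).\tag{9}$$

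On $\mathrm{range}(M')$, $F$ has norm at most $1-\kappa^{-4}$.

Write $|y|_2=(E\|y\|^2)^{1/2}$ and $\chi_H=C\sqrt{d_H}(n^{-1/2}+s\ell/n)$. Assumption 1.4 gives $T^3(\chi_V+\chi_Z)\to0$. Each fold is independent of the vector to which it is applied. So Lemma 3 gives, for fixed $b$,
$$|u_t|_2\le t^2\chi_V|\nu_t|_2,\qquad|b'u_t|_2\le Ct^2\delta_V\|b\|\,|\nu_t|_2,$$
$$|u_t^*|_2\le t^2\chi_Z|\hat\phi_t|_2,\qquad|b'u_t^*|_2\le Ct^2\delta_Z\|b\|\,|\hat\phi_t|_2.$$
With $\alpha=1-1/(2\kappa^4)$, it follows that
$$|\hat\phi_t|_2\le|\phi_t|_2+t^2\chi_V|\nu_t|_2,\qquad|\phi_{t-1}|_2\le\alpha|\phi_t|_2+2t^2\chi_V|\nu_t|_2,\qquad|\nu_{t-1}|_2\le|\nu_t|_2+|\hat\phi_t|_2.$$

We show by downward induction that $|\nu_t|_2\le4\kappa^4$. Suppose this holds at all indices above $t$. Since $\phi_T=e_1$, for $j\ge t$ we obtain
$$|\phi_j|_2\le\alpha^{T-j}+C(j+1)^2\chi_V.$$
A bound of the same form holds for $|\hat\phi_j|_2$ when $j>t$. Summing gives $|\nu_t|_2\le2\kappa^4+CT^3\chi_V\le4\kappa^4$, which completes the induction.

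Since $\alpha^T\le1/n$, we also have $|\phi_0|_2\to0$. Together with $\kappa\|\hat\nu\|\ge1-\|\phi_0\|$, this proves both claims about $\|\hat\nu\|$.

Finally, iterate (9) and apply the bounds for fixed $b$:
$$|v'\phi_0|_2\le\alpha^T+C\sum_{t=1}^T\alpha^{t-1}t^2\big(\delta_V+\delta_Z(\alpha^{T-t}+t^2\chi_V)\big)\le C\big(T^3/n+\delta_V+\delta_Z\chi_V\big).$$
This is $O(\delta_V)$, because $\delta_Z\chi_V=\chi_Vn^{-1/2}+\chi_Z\,s\ell\sqrt{d_V}/n$. ∎

*Proof of Theorem 2.* By (3),

$$\hat\beta-\beta_0=(e_1-M'\hat\nu)'(\hat\theta-\theta_0)+\hat w'\big(\hat m(\hat\nu)-\Sigma\hat\nu\big).\tag{10}$$

In the first term we may replace $\hat\theta-\theta_0$ by its projection onto $\mathrm{range}(M')$. That projection is independent of $\hat\nu$ and has norm at most $\kappa\|M(\hat\theta-\theta_0)\|$. By Lemmas 4 and 5, with the pilot from Algorithm 1,

$$(e_1-M'\hat\nu)'(\hat\theta-\theta_0)=o_P\big(n^{-1/2}+s\sqrt{k\ell}/n\big).\tag{11}$$

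The same term is $o_P(n^{-1/2}+s\sqrt k\ell/n)$ with the convex pilot, and $O_P(\delta_V)$ when $\hat\theta=0$. By Lemma 3, the second term of (10) is $O_P(n^{-1/2}+\|\hat w\|_1s\ell/n)$. This proves all the stated rates.

For asymptotic normality, condition on the earlier folds, and put $a=\hat\nu/\|\hat\nu\|$ and $b=\hat w/\|\hat w\|$. With $S$ as in Lemma 2,
$$\hat\beta-\beta_0=\|\hat\nu\|\,\|\hat w\|\,S/N'+o_P(n^{-1/2}).$$
By Lemma 4, $\hat w'\Sigma a=a'M(\theta_0-\hat\theta)=o_P(1)$, so Lemma 2.ii applies. By Lemma 3, $\hat w'\hat m(\hat w)=\hat w'\Sigma\hat w+o_P(1)$, and $\hat w'\Sigma\hat w\ge1/\kappa$. Thus $\sqrt n\,\widehat{se}$ and its reciprocal are $O_P(1)$, and the limit follows. ∎

*Proof of Theorem 3.* By (3) and (11), it remains to analyze $\hat w'\check{\mathbf U}'r/N'$ as an estimate of $\hat w'\Sigma a$. Condition on $\hat w$ and $a$, and put $\Delta=\Gamma-\check\Gamma$. Then

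$$\hat w'\check{\mathbf U}'r-N'\hat w'\Sigma a=\|\hat w\|S+\hat w'\Delta\mathbf D'r,\tag{12}$$

with $S$ as in Lemma 2. We will show that the last term is $O_P(nb_n)$.

Put $\rho=\ell+\sqrt{d_Z\ell}$ and $\rho'=\ell+k\sqrt{\ell/d_Z}$. Since $k\le d_Z\le k^2\ell$ and $nb_n^2\le C_1$,

$$\rho\le2k\Lambda,\qquad\rho\rho'\le2\rho\ell+k\ell\le5k\ell\Lambda,\qquad s^2\ell^2/n\le C\ell/\rho,\qquad s(\rho+k)=o(n).\tag{13}$$

The last relation follows from $s^2(\rho+k)\le Cn$ and $\rho+k=o(n)$. In Steps 1–3 each Gaussian tail bound is applied at level $O(d_D^{-2})$. The conclusions therefore hold for all $j$ at once, with probability tending to one.

**Step 1: The test statistics.** Truncation at most doubles the Euclidean error of a row, because it selects the nearest $s$-sparse vector. So each row of $\Delta$ is $2s$-sparse, with squared norm at most $Cs\ell/n$. Condition on fold 1, and put $g_j=\sqrt N\Delta e_j$.

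Let $\Sigma_D=\mathrm{Var}\,D_i$. On folds 2–4, the vector $\mathbf D\Sigma_D^{-1}e_j$ is feasible for $\omega_j$, by the chi-square tail bound applied to products of Gaussians. Hence $\|\omega_j\|^2\le4\kappa N$. On each of these folds,
$$y_j=g_j+z_j+h_j,\qquad z_j=\mathbf E'\omega_j/\sqrt N,\qquad h_j=\sqrt N(\hat\Gamma-\Gamma)(e_j-\mathbf D'\omega_j/N).$$
Given the design, $z_j$ is centered Gaussian with covariance at most $4\kappa^2I$. By (F2) and (13), $\|h_j\|_\infty^2\le C\ell/\rho\le C$.

Let $I$ be $\mathcal I$ or $I_j$. It is independent of folds 3 and 4, and $|I|\le d_Z+2$. So $\|h_{j,I}\|^2\le C\sqrt{|I|\ell}$. Drop $j$ and restrict all vectors to $I$. The test statistic is
$$(g+h^{(3)})'(g+h^{(4)})+z^{(3)\prime}(g+h^{(4)})+z^{(4)\prime}(g+h^{(3)})+z^{(3)\prime}z^{(4)}.$$
Each of the last three terms pairs a Gaussian vector with a vector from another fold. Its magnitude is thus at most $C\sqrt\ell$ times the norm of the latter. Also $\|z^{(4)}\|^2\le C(|I|+\ell)$. For a sufficiently large $C_2$, we conclude that

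$$\Big|\sum_{l\in I}y^{(3)}_{jl}y^{(4)}_{jl}-\|g_{j,I}\|^2\Big|\le\tfrac12\|g_{j,I}\|^2+C_2\big(\ell+\sqrt{|I|\ell}\big).\tag{14}$$

**Step 2: Few covariates are selected.** By (14), selection through $\mathcal I$ requires $\|g_{j,\mathcal I}\|^2\ge c\rho$. Since $\sum_j\|g_{j,\mathcal I}\|^2\le Csd_Z\ell\le Cs\rho^2$, this happens for at most $Cs\rho$ indices. Selection through $I_j$ requires $g_{j,\mathcal H}\ne0$, which holds for at most $2s(k+2)$ indices. So $|\hat S|=o(n)$ by (13).

**Step 3: Unselected covariates are weak.** Let $j\notin\hat S$. By (14), for both choices of $I$,

$$\|g_{j,I}\|^2\le6C_2\big(\ell+\sqrt{|I|\ell}\big).\tag{15}$$

In particular $\|g_{j,\mathcal I}\|^2\le C\rho$. Put $B=\{l\in\mathcal H:|g_{jl}|>5\tau\}$. We claim that $\|g_{j,B}\|^2\le C\rho'$.

Write $g=g_j$, $I=I_j$ and $z=z_j^{(2)}$. Take $C_3\ge32\kappa^2$, and large enough that $\|h_j^{(2)}\|_\infty\le\tau/2$. If $l\in B\setminus I$ then $|z_l|\ge|g_l|/2$. Since $|B|\le\|g_B\|^2/(25\tau^2)$, for large enough $C_3$ we get
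$$\|g_{B\setminus I}\|^2\le4\|z_B\|^2\le C(|B|+\ell)\le\tfrac12\|g_B\|^2+C\ell.$$
Hence $\|g_B\|^2\le2\|g_I\|^2+C\ell$.

If $l\in I$, then $|g_l|>\tau/2$ or $|z_l|>\tau$. Since $\tau\ge2$,
$$|I|\le\|g_I\|^2+\sum_{l\in\mathcal H}(|z_l|-\tau/2)_+^2.$$
The last sum has mean at most $Cke^{-\tau^2/(32\kappa^2)}\le Ck^2/d_Z$, and its square root is 1-Lipschitz in $z$. By (F1), the sum is at most $C(k^2/d_Z+\ell)$. Substituting into (15) gives $\|g_I\|^2\le C(\rho'+\sqrt\ell\,\|g_I\|)$. So $\|g_I\|^2\le C\rho'$, and the claim follows.

**Step 4: The remaining bias.** Condition on folds 1–4. Let $\Delta_\circ$ be $\Delta$ with the columns in $\hat S$ set to zero. Since $\mathbf D_{\hat S}'r=0$, we may replace $\Delta$ by $\Delta_\circ$ in (12).

Write $\Delta_\circ'\hat w=\gamma_1+\gamma_2$, where $\gamma_1$ collects the contributions of the entries of $\Delta_\circ$ with magnitude at most $5\tau/\sqrt N$. Row sparsity, Step 3 and (F4) give
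$$\|\gamma_1\|_1\le Cs\tau\sqrt{k/n},\qquad\|\gamma_2\|^2\le Cs\rho'/n,\qquad\|\Delta_\circ'a\|^2\le Cs\rho/n.$$
The first bound yields
$$|\gamma_1'\mathbf D'r|\le\|\gamma_1\|_1N\lambda\le Cs\tau\sqrt{k\ell}\le Cnb_n.$$

Let $\Pi$ project onto the orthogonal complement of the columns of $\mathbf D_{\hat S}$. By (F3), $r$ is the projection of $\Pi\mathbf Ea+\Pi\mathbf D\Delta_\circ'a$ onto the polyhedron defined there. With probability tending to one, $\|\mathbf D'\Pi\mathbf Ea\|_\infty\le N\lambda$, so $\Pi\mathbf Ea$ lies in that polyhedron. On this event,
$$\|r-\Pi\mathbf Ea\|\le\|\mathbf D\Delta_\circ'a\|=O_P(\sqrt{s\rho}).$$
Both $\|\mathbf D\gamma_2\|$ and $\gamma_2'\mathbf D'\Pi\mathbf Ea$ are $O_P(\sqrt{s\rho'})$. By (13),
$$\gamma_2'\mathbf D'r=O_P\big(s\sqrt{\rho\rho'}\big)=O_P(nb_n).$$

With probability tending to one, the bound on $r-\Pi\mathbf Ea$ also gives $\|r\|^2\le4\kappa N$. The count of active columns in Lemma 3, together with Step 2, then gives $N'\ge N/2$. Combining (3), (11) and (12),
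$$\hat\beta_S-\beta_0=\|\hat\nu\|\,\|\hat w\|\,S/N'+O_P(b_n)+o_P(n^{-1/2}).$$
Lemma 2.i gives root-$n$ consistency. The claims about $\widehat{se}$ and asymptotic normality follow from Lemma 2.ii, exactly as in the proof of Theorem 2. ∎
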